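\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\eqd}{\stackrel{\mathrm{d}}{=}}
\newcommand{\tpr}{\tau^{\mathrm{pr}}}

\title{The Worst-Case Time to Consensus in a Blockchain:\\
\large An Optimal Attack on Proof of Work under Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long an adversary can postpone consensus at a given height of a proof-of-work Nakamoto blockchain with i.i.d.\ delays. The adversary may use any non-anticipating strategy, break ties, and deliver blocks early. For every delay distribution, one explicit attack maximizes the expectation of every increasing convex function of the time to consensus. When delays are finite and non-trivial and consensus cannot be prevented, we determine the worst-case tail asymptotically to within a factor of $e$. Its decay rate is always strictly smaller than that of the private attack. For two Bitcoin models, including the standard bounded-delay model, the attack is optimal at every deadline throughout the secure regime, and we compute its Laplace transform in closed form.
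\end{abstract}

\section{Introduction}

A user of a blockchain needs to know how long to wait before treating a record as final. The question is hardest when blocks are created about as quickly as they propagate, as in the supply-chain applications that motivated Dey, Gopalan and Subramanian~\cite{DGS}. They introduced a model with random, unbounded delays and asked for the \emph{time to consensus}, the time at which a worst-case attack fails for good. The attack they analyze is the private attack. In this paper we optimize over all attacks.

\subsection{The Blockchain Protocol}

Blocks form a rooted tree, and the \emph{height} of a block is its distance from the root. Under the Nakamoto rule~\cite{Nak}, an honest miner attaches a new block to a highest block that it knows of. Its knowledge is out of date by a random delay, so the new block may land at a height that honest miners have already reached. Such a block does nothing for the growth of the honest chain.

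\subsection{Adversaries Who Publish}

In the \emph{private attack}, the adversary grows a hidden chain and races the honest miners. An adversary who reveals blocks can do more. Suppose that its branch has fallen behind, but that some honest miner has not yet heard of this. If the adversary shows that miner the trailing branch, the miner will extend it. We call the resulting block a \emph{recruit}.

When delays are finite, recruits are rare once the deficit is large, and one might expect them to change only the constant in a tail estimate. We show that they change the exponent.

Recruits also create a decision problem. An adversary who is behind can spend its next block on catching up, or it can bank the block on the leading branch and hope that a recruit closes the gap for free. With unbounded delays, the odds depend on the creation times of unboundedly many earlier blocks.

\subsection{Contributions of This Work}

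Throughout, the adversary makes one block per mining success and cannot see the future. It controls ties and may deliver blocks early. We consider consensus at one height, with an arbitrary fixed initial lead for the adversary.

\subsubsection{Results for Bitcoin}

For Poisson mining with a delay bound $\Delta$, below the security threshold, we find the exact worst-case distribution of the time to consensus (Theorem~\ref{thm:delta}). At Bitcoin's parameters its decay rate is very close to that of the private attack. For fast blockchains it can be smaller by an arbitrarily large factor. We also solve the stylized Bitcoin model of~\cite{DGS}, in which recruits move the security threshold itself (Theorem~\ref{thm:stylized}).

\subsubsection{General Results}

Theorem~\ref{thm:opt} shows that, for every delay distribution, a single attack maximizes the mean, all higher moments, and all positive exponential moments of the time to consensus. The attack does not depend on the delay distribution or on the mining shares. The proof represents unmatched honest heights as customers in a queue. Its key step is an exchange inequality, which says that serving a customer is always worth at least as much as banking a block.

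Theorem~\ref{thm:tail} treats finite, non-trivial delays in the whole regime where consensus occurs, with no moment assumption. It identifies the worst-case decay rate in the original time scale, and shows that this rate is strictly below that of the private attack. For general delays we do not prove that the attack is exactly optimal for each fixed deadline. We prove that it is asymptotically within a factor of $e$.

\subsection{Related Literature}

The growth model is due to Dey and Gopalan~\cite{DG}. For the private attack, \cite{DGS} gives a transform in the stylized model, and tail bounds on the number of queue cycles in the general model.

For bounded delays, the private attack determines the security threshold~\cite{Dembo,GKR}, and without delay it is an optimal attack~\cite{Dembo,GR}. For confirmation by elapsed time, Li, Guo and Ren~\cite{LGR} give upper and lower bounds whose exponents differ when $\Delta>0$, and Ga\v{z}i, Ren and Russell~\cite{GRR} compute close numerical bounds. Their settlement events differ in detail from ours and include a pre-mining phase. For other models of random delay, bounds against all attacks appear in~\cite{SGH,DUA}; these papers do not identify an optimal attack.

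The closest work is by Cao and Guo~\cite{CG}. For a fixed delay bound and confirmation by depth, they introduce the \emph{bait-and-switch} attack, prove its optimality through a Markov decision process, and compute its success probability. The idea of our attack is theirs, and the constant-delay case of Theorem~\ref{thm:opt} is a time-based counterpart of their theorem. Our contributions are the proof of optimality for arbitrary delay distributions, the worst-case law of the time to consensus, and the strict gap between the exponents. The gap comes from a mechanism familiar in pinning models~\cite{Gia}: any positive reward localizes a recurrent walk.

\section{Bitcoin Models}\label{sec:bitcoin}

\subsection{Model}\label{sec:model}

Fix $p\in(0,1)$ and put $q=1-p$. Block $i\ge1$ has a \emph{mark} $(\delta_i,\omega_i,\xi_i)$. The marks are i.i.d.\ with independent coordinates. The block is created at time $\Gamma_i=\delta_1+\dots+\delta_i$, where in this section $\delta_i$ is exponential with mean one. It is honest if $\omega_i=1$, which has probability $p$, and adversarial otherwise. Its delay is $\xi_i\in[0,\infty]$. At time $\Gamma_0=0$, the tree consists of an honest root and an adversarial chain of $r_0\ge0$ further blocks.

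A \emph{strategy} chooses the parent of each block $i$ from the existing blocks, using the first $i$ marks and independent randomness. There is one constraint:
\begin{quote}
If block $i$ is honest, its parent must be at least as high as every honest block $j<i$ with $\Gamma_j\le\Gamma_i-\xi_i$.
\end{quote}
This encodes the usual convention that the adversary may deliver blocks early and break ties. Upper bounds over all strategies therefore hold under any tie-breaking rule.

A \emph{branch} consists of a child of the root and its descendants. Let $a_t\ge b_t$ be the heights of the two highest branches at time $t$. A missing branch has height $0$, and extending it means attaching to the root. Let $H_t\le a_t$ be the largest height of an honest block. The \emph{time to consensus} is
\[
\tau:=\sup\{t\ge0: b_t\ge H_t\}.
\]
While $b_t\ge H_t$, an honest party can be made to adopt either of two conflicting chains. After time $\tau$, one fixed branch is the only one that reaches the honest height.

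In the private attack, the adversary extends only its own hidden chain, and each honest block goes on an honest parent of the lowest permitted height. Let $\tpr$ be the supremum of the times at which the hidden chain has height at least $H_t$. Up to conventions for ties and initial conditions, this is the quantity studied in~\cite{DGS}. Its decay rate is
\[
\theta_0:=\sup\{\theta:\E e^{\theta\tpr}<\infty\}.
\]

\subsection{The Worst-Case Time to Consensus}

We write $\tau^*$ for the time to consensus under the attack defined in Section~\ref{sec:attack}. The next two theorems are derived from the general results in Section~\ref{sec:explicit}. The first concerns the standard model with delay bound $\Delta$.

\begin{theorem}\label{thm:delta}
Let $\xi\equiv\Delta>0$ and $q(\Delta+1/p)<1$. Then $\pr(\tau>t)\le\pr(\tau^*>t)$ for every strategy and every $t$. For $\alpha<p$, put
\[
z(\alpha)=\frac{pe^{\alpha\Delta}}{p-\alpha},\qquad \psi(\alpha)=\alpha-q(z(\alpha)-1).
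\]
Then $\theta_0=\max\psi$. For $\theta<\theta_0$, let $\alpha$ be the smaller solution of $\psi(\alpha)=\theta$, let $z=z(\alpha)$ and $\kappa=p+qz$, and set
\begin{equation}\label{eq:PhiDelta}
\Phi(\theta)=\frac z\kappa-z\,\frac{1-qz\Delta-q\kappa/(p-\alpha)}{qz+pe^{\kappa\Delta}}.
\end{equation}
The equation $\Phi(\theta)=1$ has a unique solution $\theta_*\in(0,\theta_0)$. We have
\[
\E e^{\theta\tau^*}=\frac{p\,z^{r_0}}{p-\alpha}\cdot\frac{1-\Phi(0)}{1-\Phi(\theta)},\qquad\theta<\theta_*,
\]
and $\pr(\tau^*>t)\sim ce^{-\theta_*t}$ as $t\to\infty$, with $c>0$ given by~\eqref{eq:c}.
\end{theorem}

In the stylized model of~\cite{DGS}, each honest miner is either fully informed or infinitely delayed. Write $\mu=p\,\pr(\xi=0)$. The private attack fails in finite time when $\mu>q$. For $0<\lambda<\mu$ and $\theta\le0$, let
\[
\beta_\lambda=\frac{\lambda+\mu-\theta-\sqrt{(\lambda+\mu-\theta)^2-4\lambda\mu}}{2\lambda}
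\]
be the transform of an $M/M/1$ busy period.

\begin{theorem}\label{thm:stylized}
Let $\xi\in\{0,\infty\}$. If $\mu\le1/2$, then $\tau^*=\infty$ a.s. If $\mu>1/2$, then $\pr(\tau>t)\le\pr(\tau^*>t)$ for every strategy and every $t$, and
\[
\E e^{\theta\tau^*}=\frac{p\,\beta_q^{r_0}}{1-\theta-q\beta_q}\cdot\frac{2\mu-1}{\mu-(1-\mu)\beta_q\beta_{1-\mu}},\qquad\theta\le0.
\]
\end{theorem}

\subsection{Numerical Evaluation}

The unit of time is the mean interval between blocks. The formulas in Theorem~\ref{thm:delta} give the following approximate values. The first row corresponds to ten-minute blocks and a ten-second delay.
\begin{center}
\begin{tabular}{cc|cc}
$\Delta$&$q$&private rate $\theta_0$&worst-case rate $\theta_*$\\\hline
$1/60$&$0.25$&$0.1317$&$0.1317$\\
$1$&$0.1$&$0.236$&$0.120$\\
$3$&$0.1$&$0.066$&$0.0050$
\end{tabular}
\end{center}
In the last row, a waiting time calibrated to the private attack is too short by a factor approaching $13$ as the error tolerance tends to zero. In the stylized model with $\pr(\xi=0)=0.9$, as in~\cite{DGS}, and with $p=0.72$ and $r_0=0$, the mean rises from $\E\tpr\approx6.6$ to $\E\tau^*\approx9.7$.

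\section{General Model and Main Results}

\subsection{Growth Model and the Attack}\label{sec:attack}

We keep the definitions of Section~\ref{sec:model} and allow any delay distribution. Write $F(u)=\pr(\xi\le u)$ and $\bar F=1-F$. We allow either the \emph{Poisson clock} used above or the \emph{discrete clock} of~\cite{DG,DGS}, in which $\delta_i\equiv1$ and $\xi_i\in\{1,2,\dots,\infty\}$. Time subscripts are dropped when no confusion can arise.

For $1\le h\le H$, the \emph{age} of level $h$ is the time since an honest block of height at least $h$ first appeared. Level $0$ has age $\infty$. The \emph{top age} is the age of level $H$. An honest block may have a parent of height $h<H$ exactly when its delay exceeds the age of level $h+1$.

We call an honest block a \emph{jumper} if its delay is at most the top age. A jumper necessarily increases $H$. We call an honest block a \emph{recruit} if $b<H$ and its delay exceeds the age of level $b+1$.

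The attack is as follows, where the first and second branches are those of heights $a$ and $b$.
\begin{enumerate}
\item An adversarial block extends the second branch if $b<H$, and the first branch otherwise.
\item A jumper extends the second branch if $a>H$, and the first branch otherwise.
\item A recruit extends the second branch.
\item Any other honest block becomes a sibling of a block of height $H$ in the first branch.
\end{enumerate}
By induction, $b\le H\le a$ with at least one equality, and all these moves are legal. The fourth move changes none of $a$, $b$, $H$. (If $H=1$ and $b=0$, every honest block is a jumper or a recruit.)

\subsection{Queueing Structure}

Under an arbitrary strategy, regard the levels $b+1,\dots,H$ as customers waiting in order of age. There are $n=(H-b)^+$ of them. Define the \emph{reserve} $r=(a-H)+(b-H)^+$. The \emph{summary} of the tree is
\begin{itemize}
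\item the \emph{busy} state $(r;\bs)$ if $n\ge1$, where $\bs=(s_1,\dots,s_n)$ lists the ages $s_1\ge\dots\ge s_n$;
\item the \emph{idle} state $[r;s]$ if $n=0$, where $s$ is the top age.
\end{itemize}
In a busy state the top age is $s_n$. The time $\tau$ is the supremum of the idle times.

The \emph{queue chain} is the following Markov chain on all such states, driven by the marks. At each step, all ages first increase by $\delta_i$. Then:
\begin{itemize}
\item An adversarial block serves (removes) the oldest customer if $n\ge1$, and otherwise adds one to $r$.
\item A jumper resets the top age to $0$. If $n=0$ and $r\ge1$, it subtracts one from $r$. Otherwise it adds a customer of age $0$.
\item A recruit, that is, an honest block with $n\ge1$ and $\xi_i>s_1$, serves the oldest customer.
\item Any other block has no effect.
\end{itemize}
Under our attack, the summary follows the queue chain started from $[r_0;\infty]$. The attack never visits states with both $r\ge1$ and $n\ge1$. We use the chain from those states only to bound other strategies.

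If the initial top age is $s$, the jumper times of the chain satisfy
\begin{equation}\label{eq:jump}
T_0=-s,\qquad T_{j+1}=\min\{\Gamma_i>T_j:i\ge1,\ \omega_i=1,\ \Gamma_i-\xi_i\ge T_j\}.
\end{equation}
The stretches of marks between consecutive jumpers are i.i.d. Let $R$ be the duration of a stretch, $\nu$ its number of blocks, and $J$ its number of adversarial blocks. Then $\pr(R>u)$ equals $\prod_{i\le u}(1-pF(i))$ for the discrete clock and $\exp(-p\int_0^uF)$ for the Poisson clock. By Wald's identity, $\E J=q\E R$.

Among the first $i$ blocks, let $S_i$ be the number of adversarial blocks minus the number of jumpers, and let $V_i$ be the number of recruits. Then
\begin{equation}\label{eq:margin}
r-n\text{ changes by }S_i+V_i\text{ over the first $i$ steps}.
\end{equation}
The private attack has no recruits: $\tpr=\sup\{\Gamma_{i+1}:r_0+S_i\ge0\}$, with initial top age $\infty$.

\subsection{Queue Cycles and Main Results}

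For the chain started from $x$, let $Z(x)$ be the supremum of the idle times, with $\sup\emptyset=-\infty$. We abbreviate $(0;\bs)$ to $\bs$, and write $o$ for the state with no reserve and a single customer of age $0$. Every idle period ends in the state $o$.

Let $\sigma_s$ be the time to become busy from $[0;s]$, and let $\sigma=\sigma_0$. Let $\Sigma_r$ be a sum of $r$ independent copies of $\sigma$, and put $\zeta=\max(Z(o),0)$. In sums of these variables, the terms are always independent.

Suppose that $\sigma<\infty$ a.s. The reserve is frozen while the queue is busy. While the queue is idle, the reserve decreases only by unit steps, at jumpers. The strong Markov property therefore gives
\begin{equation}\label{eq:decomp}
Z[r;s]\eqd\sigma_s+\Sigma_r+\zeta,\qquad Z(r;\bs)\eqd\Sigma_r+Z(\bs).
\end{equation}
In particular, $\tau^*\eqd I+\zeta$, where $I=\sigma_\infty+\Sigma_{r_0}$.

From a busy state, let $B$ and $C$ be the start and end of the first idle period, both infinite if there is none. Define
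\[
\Phi(\theta)=\E_o[e^{\theta C};C<\infty],\qquad\pi=\Phi(0).
\]
If $\pi<1$, then $\zeta$ is the lifetime of a terminating renewal process with increments $C$. Hence, whenever $\Phi(\theta)<1$,
\begin{equation}\label{eq:transform}
\E e^{\theta\zeta}=\frac{1-\pi}{1-\Phi(\theta)},\qquad \E e^{\theta\tau^*}=\E e^{\theta I}\cdot\frac{1-\pi}{1-\Phi(\theta)}.
\end{equation}

\begin{theorem}\label{thm:opt}
For either clock, every delay distribution, every $p\in(0,1)$ and $r_0\ge0$, and every strategy,
\[
\E\varphi(\tau)\le\E\varphi(\tau^*)\qquad\text{for all nondecreasing convex }\varphi.
\]
In the two models of Section~\ref{sec:bitcoin}, if $\E\tau^*<\infty$, then also $\pr(\tau>t)\le\pr(\tau^*>t)$ for all $t$.
\end{theorem}

\begin{theorem}\label{thm:tail}
For either clock, assume that
\begin{equation}\label{eq:A}
\xi<\infty\ \text{a.s.},\qquad 0<\pr(\xi\le\delta)<1,\qquad q\E R<1.
\end{equation}
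Then $\Phi(\theta)=1$ has a unique solution $\theta_*$, and
\[
0<\theta_*<\theta_0.
\]
As $t\to\infty$, through integers for the discrete clock, we have $\pr(\tau^*>t)\sim ce^{-\theta_*t}$ and
\[
(c+o(1))\,e^{-\theta_*t}\le\sup_{\text{strategies}}\pr(\tau>t)\le(ec+o(1))\,e^{-\theta_*t}.
\]
Here
\begin{equation}\label{eq:c}
c=\frac{(1-\pi)\,\E e^{\theta_*I}}{d\,\Phi'(\theta_*)}\in(0,\infty),
\end{equation}
where $d=\theta_*$ for the Poisson clock and $d=e^{\theta_*}-1$ for the discrete clock.
\end{theorem}

\begin{remark}
For finite delays, \eqref{eq:A} excludes only degenerate cases. If $\pr(\xi\le\delta)=1$, every honest block is a jumper, so the delays are trivial and $\tau^*=\tpr$. If $\pr(\xi\le\delta)=0$, the block after each visit to $o$ empties the queue, so $\tau^*=\infty$. If $q\E R\ge1$, then already $\tpr=\infty$. For the discrete clock, $q\E R<1$ is the condition $p>p_c$ of~\cite{DGS}.
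\end{remark}

\section{Proof of Theorem~\ref{thm:opt}: Optimality}

If $\E\tau^*=\infty$, then $\E\varphi(\tau^*)=\infty$ for every nonconstant nondecreasing convex $\varphi$, and there is nothing to prove. So assume $\E\tau^*<\infty$. The attack reaches $[r_0;0]$ with positive probability, so $\E\sigma<\infty$. It follows that $\E\zeta<\infty$ and $\pi<1$.

We prove the two assertions together. For $t\in\mathbb R$, let $\varphi_t(x)=(x-t)^+$ for the first assertion, and $\varphi_t(x)=\ind\{x>t\}$ for the second. In both cases $\varphi_t(-\infty)=0$. Write $\langle X\rangle_t=\E\varphi_t(X)$, and write $X\preccurlyeq Y$ if $\langle X\rangle_t\le\langle Y\rangle_t$ for all $t$.

The usual stochastic order $\st$ implies $\preccurlyeq$, and both orders are preserved by adding an independent variable. Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(x-t)^+$. It therefore suffices to prove $\tau\preccurlyeq\tau^*$.

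\subsection{Monotonicity}

For queues of lengths $n,n'\ge1$, write $\bs'\trianglelefteq\bs$ if $n'\ge n$ and $s_i'\ge s_i$ for all $i\le n$. Every queue satisfies $\bs\trianglelefteq o$.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[(a)] For fixed marks, each $S_i$ is nonincreasing in the initial top age. Hence $\sigma_s$ is stochastically nonincreasing in $s$.
\item[(b)] Suppose only that $\sigma<\infty$ a.s.\ and $\pi<1$. If $\bs'\trianglelefteq\bs$, then $Z(\bs')\st Z(\bs)$. In particular, $Z(\bs)\st Z(o)\st\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In~\eqref{eq:jump}, $T_{j+1}$ is a nondecreasing function of $T_j$. Since $\sigma_s$ is the time at which $S$ first equals $-1$, part (a) follows.

For (b), drive both chains by the same marks, and let $B$ refer to the chain started from $\bs$. The relation $\trianglelefteq$ persists before time $B$, for the following reasons.
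\begin{itemize}
\item Ageing preserves it, and so does an arrival to $\bs'$ alone.
\item A block that serves $\bs'$ also serves $\bs$, because $s_1\le s_1'$.
\item A service of $\bs$ alone preserves it, because $s_{i+1}\le s_i$.
\item A jumper for $\bs$ does not serve $\bs'$. If $n'=n$, it is also a jumper for $\bs'$. If $n'>n$, the new age $0$ is at most $s'_{n+1}$.
\end{itemize}
Thus the primed chain is not idle before $B$. Applying this to $\bs\trianglelefteq o$ shows that $\pr(B<\infty)\le\pi$.

Let $\varepsilon\in[0,1]$ be the supremum of $\pr(Z(\bs')>t)-\pr(Z(\bs)>t)$ over all $t$ and all pairs $\bs'\trianglelefteq\bs$. If $B=\infty$, both variables equal $-\infty$. Otherwise, at time $B$ the unprimed chain is in some state $[0;s]$, with remaining time $\sigma_s+\zeta$.

If the primed chain is then idle, it is in a state $[0;s']$ with $s'\ge s$, and its remaining time is stochastically smaller by (a). If it is busy, its state is $\trianglelefteq o$, so its tail probabilities exceed those of $Z(o)\st\sigma_s+\zeta$ by at most $\varepsilon$. Hence $\varepsilon\le\pi\varepsilon$, and $\varepsilon=0$.
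\end{proof}

\subsection{The Exchange Inequality}

For a busy state $x$, let $x^-$ be the state obtained by serving its oldest customer. By~\eqref{eq:decomp}, one unit of reserve is worth exactly one copy of $\sigma$. We now show that one service is worth at least as much.

\begin{lemma}\label{lem:exchange}
For every queue $\bs$, we have $Z(\bs)+\sigma\preccurlyeq Z(\bs^-)$.
\end{lemma}

\begin{proof}
Put $g_\bs(t)=\langle Z(\bs^-)\rangle_t-\langle Z(\bs)+\sigma\rangle_t$. For a single customer of age $s$, this reads
\[
g_s(t)=\langle\sigma_s+\zeta\rangle_t-\langle Z(s)+\sigma\rangle_t.
\]
Let $\varepsilon=\sup_{s,t}(-g_s(t))^+$. Since $Z(s)\st\zeta$, we have $\varepsilon\le\max(1,\E\sigma)<\infty$. Since also $\sigma_0=\sigma$,
\begin{equation}\label{eq:g0}
g_0\ge0.
\end{equation}

\textbf{Step 1: $g_\bs\ge-\varepsilon$ for every queue.} Let $n\ge2$, and drive the chains from $\bs$ and $\bs^-$ by the same marks. They have the same top age, hence the same jumpers. Any block that serves the longer queue also serves the shorter one. So the shorter queue remains a proper final segment of the longer one, up to the time $B$ at which it empties.

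At that time the shorter queue is in some state $[0;s]$. The longer one is nonempty with all ages at least $s$, so it is $\trianglelefteq(s)$. Lemma~\ref{lem:mono} gives
\[
g_\bs(t)\ge\E[g_s(t-B);B<\infty]\ge-\varepsilon.
\]

\textbf{Step 2: conditioning on the first block.} Start one chain from $[0;s]$ and another from $(s)$, and let $u=s+\delta$ be the top age when the first block arrives. By~\eqref{eq:decomp}, the remaining times are as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
first block&probability&from $[0;s]$&from $(s)$, plus $\sigma$\\\hline
adversarial&$q$&$\sigma_u+\sigma+\zeta$&$\sigma_u+\zeta+\sigma$\\
jumper&$pF(u)$&$\zeta$&$Z(u,0)+\sigma$\\
other honest&$p\bar F(u)$&$\sigma_u+\zeta$&$\sigma_u+\zeta+\sigma$
\end{tabular}
\end{center}
Here $(u,0)$ is the queue with two customers, of ages $u$ and $0$. Therefore
\begin{equation}\label{eq:gk}
g_s(t)=p\,\E\,k_{s+\delta}(t-\delta),\qquad k_u=F(u)G_u-\bar F(u)D_u,
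\end{equation}
where
\[
G_u(t)=\langle\zeta\rangle_t-\langle Z(u,0)+\sigma\rangle_t,\qquad
D_u(t)=\langle\sigma_u+\zeta+\sigma\rangle_t-\langle\sigma_u+\zeta\rangle_t\ge0.
\]
By Lemma~\ref{lem:mono}(b), $G_u$ is nondecreasing in $u$. Since $(u,0)^-=o$, Step 1 gives $G_u\ge g_{(u,0)}\ge-\varepsilon$.

\textbf{Step 3: $\varepsilon=0$.} First take $\varphi_t(x)=(x-t)^+$. By convexity, $x\mapsto\E\varphi_t(x+\sigma)-\varphi_t(x)$ is nondecreasing. So $D_u$ is nonincreasing in $u$, by Lemma~\ref{lem:mono}(a), and hence so is $\bar F(u)D_u$. For $u'\ge u$ it follows that
\[
k_{u'}-k_u\ge F(u')(G_{u'}-G_u)+(F(u')-F(u))G_u\ge-\varepsilon.
\]
Now~\eqref{eq:gk} and~\eqref{eq:g0} give $g_s\ge g_0-p\varepsilon\ge-p\varepsilon$.

Next take $\varphi_t(x)=\ind\{x>t\}$. In the stylized model, the law of $\sigma_u$ is the same for all finite $u$. So $D_u$ does not depend on $u$, and the same argument applies.

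For a constant delay and $s\ge\Delta$, we have $k_{s+\delta}=G_{s+\delta}\ge-\varepsilon$, so again $g_s\ge-p\varepsilon$. For $s<\Delta$, \eqref{eq:gk} and~\eqref{eq:g0} give
\[
0\le g_0(t+s)=-p\int_0^se^{-u}D_u(t+s-u)\,du+e^{-s}g_s(t),
\]
so $g_s\ge0$.

In every case $\varepsilon\le p\varepsilon$. Thus $\varepsilon=0$, and Step 1 completes the proof.
\end{proof}

\subsection{Comparison with an Arbitrary Strategy}

\begin{lemma}\label{lem:step}
Let $x$ be the summary of a tree just before a new block is attached, with ages updated. Let $x^*$ be the state to which the queue chain moves on this block, and let $x'$ be the summary after any legal attachment. Then $Z(x')\preccurlyeq Z(x^*)$.
\end{lemma}

\begin{proof}
A new block increases $a+b$ by at most one.

\textbf{Case 1: $x=(r;\bs)$ is busy.} Let $x^+$ be $x$ with a new customer of age $0$. By~\eqref{eq:decomp} and Lemmas~\ref{lem:mono} and~\ref{lem:exchange},
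\begin{equation}\label{eq:chain}
Z(x^+)\preccurlyeq Z(x)\preccurlyeq Z(r+1;\bs)\preccurlyeq Z(x^-).
\end{equation}
If the block is adversarial, then $x'$ is $x$, $(r+1;\bs)$ or $x^-$, while $x^*=x^-$.

If the block is honest and does not raise $H$, then it is not a jumper and does not raise $a$. So $x',x^*\in\{x,x^-\}$. The outcome $x'=x^-$ requires a parent of height $b$. In that case the block is a recruit, and $x^*=x^-$.

If the block is honest and raises $H$ by $j\ge1$, then it lies in the first branch. So $x'$ has reserve $(r-j)^+$, and its queue is $\bs$ followed by $j$ zeros. Hence $Z(x')\st Z(x^+)$, while $x^*\in\{x^+,x,x^-\}$.

In each situation, \eqref{eq:chain} gives the claim.

\textbf{Case 2: $x=[r;s]$ is idle.} Here $r=a+b-2H$. An adversarial block gives $x'\in\{x,[r+1;s]\}$ and $x^*=[r+1;s]$. An honest block that does not raise $H$ has height at most $b$, so $x'=x=x^*$.

Suppose that an honest block raises $H$ by $j\ge1$. Let $x^+=[r-1;0]$ if $r\ge1$, and $x^+=o$ if $r=0$. Then $x^*\in\{x^+,x\}$, and~\eqref{eq:decomp} gives
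\[
\Sigma_r+Z(o)\st Z(x^+)\st\Sigma_r+\zeta\st Z(x).
\]
It remains to check that $Z(x')\st Z(x^+)$. If $x'$ is idle, then $x'=[r';0]$ with $r'\le r+1-2j\le r-1$, and this follows from~\eqref{eq:decomp}. If $x'$ is busy, its reserve is $(a-H-j)^+\le r$, so $Z(x')\st\Sigma_r+Z(o)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Fix a strategy and $t\in\mathbb R$. Let $X_i$ be the summary after block $i$. Put $L_0=0$, and let $L_i=\Gamma_i$ if $X_{i-1}$ is idle and $L_i=L_{i-1}$ otherwise. Then $L_i\uparrow\tau$, and $L_i$ does not depend on where block $i$ is attached. Define
\[
w(l,v,x)=\E\varphi_t\bigl(\max(l,v+Z(x))\bigr).
\]
The map $y\mapsto\varphi_t(\max(l,v+y))$ is either a constant or a constant plus some $\varphi_{t'}$. So Lemma~\ref{lem:step} gives $w(L_i,\Gamma_i,X_i)\le w(L_i,\Gamma_i,X_i^*)$, where $X_i^*$ is one step of the queue chain from $X_{i-1}$.

The $i$th mark is independent of the past. By the Markov property of the queue chain, the conditional expectation of $w(L_i,\Gamma_i,X_i^*)$ given the past is $w(L_{i-1},\Gamma_{i-1},X_{i-1})$. Hence
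\[
\E\varphi_t(L_i)\le\E\,w(L_i,\Gamma_i,X_i)\le w(0,0,[r_0;\infty])=\E\varphi_t(\tau^*).
\]
Monotone convergence yields $\tau\preccurlyeq\tau^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}: Tail Decay}

We assume~\eqref{eq:A} throughout this section. The letter $K$ denotes finite constants that may change from line to line. Put $m(\theta)=\E e^{\theta\delta}$ and
\[
\Lambda(\theta,y)=\E[e^{\theta R}y^{J-1}],\qquad\theta\ge0,\ y\ge1.
\]

\subsection{The Private Race}

\begin{lemma}\label{lem:private}
The rate $\theta_0$ is positive, and it is the largest $\theta$ such that $\Lambda(\theta,y)\le1$ for some $y\ge1$. There is $y_0>1$ with
\[
\Lambda(\theta_0,y_0)=1,\qquad\partial_y\Lambda(\theta_0,y_0)=0.
\]
For $0\le\theta<\theta_0$, we have $\E e^{\theta\sigma}<\infty$, and there is $\varrho<1$ such that, for every initial top age,
\begin{equation}\label{eq:geo}
\E[e^{\theta\Gamma_i}y_0^{S_i}]\le K\varrho^i.
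\end{equation}
\end{lemma}

\begin{proof}
Start from top age $0$, so that the first jumper is block $\nu$. Set
\[
e_k=\E[e^{\theta\Gamma_k}y^{S_k};\nu>k]=\E\prod_{i\le k}e^{\theta\delta_i}\bigl(qy+p\bar F(\Gamma_i)\bigr).
\]
Suppose that $qy\,m(\theta)<1$, and fix $L>0$. The factor $qy+p\bar F(\Gamma_i)$ is at most $qy+p\bar F(L)$ when $\Gamma_i>L$, and at most $1/q$ times that otherwise. After tilting the gaps by $e^{\theta\delta}/m(\theta)$, the number of $i$ with $\Gamma_i\le L$ is bounded or Poisson. Hence
\[
e_k\le K_L\bigl[m(\theta)(qy+p\bar F(L))\bigr]^k.
\]
Taking $L$ large shows that $e_k$ decays geometrically. Since $y\Lambda\le m(\theta)\sum_ke_k$, the function $\Lambda$ is finite and smooth where $qy\,m(\theta)<1$.

On the other hand, stretches made of adversarial blocks followed by one honest block with $\xi\le\delta$ give
\[
y\Lambda(\theta,y)\ge p\,\pr(\xi\le\delta)\sum_{k\ge0}(qy\,m(\theta))^k.
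\]
Thus $\{\Lambda\le1\}$ is a compact subset of $\{qy\,m(\theta)<1\}$. It contains points with $\theta>0$, because $\Lambda(0,1)=1$ and $\partial_y\Lambda(0,1)=\E J-1<0$.

Let $(\bar\theta,y_0)$ be a point of this set with the largest first coordinate. Then $y_0>1$, since $\Lambda(\bar\theta,1)>1$. By maximality and continuity, $\Lambda(\bar\theta,\cdot)\ge1$. So this function has value $1$ and derivative $0$ at $y_0$.

For $0\le\theta<\bar\theta$ we have $\Lambda(\theta,y_0)<1$. With $y=y_0$, the geometric decay of $e_k$ lets us choose $v>1$ such that $\sum_kv^ke_k<\infty$ and $\Lambda_v:=\E[v^\nu e^{\theta R}y_0^{J-1}]<1$. Splitting at the last jumper gives
\[
\sum_iv^i\,\E[e^{\theta\Gamma_i}y_0^{S_i}]=\frac{\sum_kv^ke_k}{1-\Lambda_v}<\infty.
\]
This proves~\eqref{eq:geo} for $\theta<\bar\theta$ and top age $0$. Lemma~\ref{lem:mono}(a) extends it to every top age. Consequently,
\[
\E e^{\theta\tpr}\le\sum_i\E[e^{\theta\Gamma_{i+1}};r_0+S_i\ge0]\le m(\theta)\,y_0^{r_0}\sum_iK\varrho^i<\infty.
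\]
The same estimate applies to $\sigma$.

Conversely, suppose that $\theta>0$ and $\E e^{\theta\tpr}<\infty$. With positive probability the first two blocks are adversarial and honest, in that order, and the private race then lasts at least a further time $\sigma$. So $z=\E e^{\theta\sigma}<\infty$. Conditioning on the first stretch gives
\begin{equation}\label{eq:z}
z=\E[e^{\theta R}z^J].
\end{equation}
Hence $\Lambda(\theta,z)=1$ and $\theta\le\bar\theta$. This shows that $\bar\theta=\theta_0$.
\end{proof}

\subsection{The Effect of Recruits}

The next lemma is the source of the gap between the exponents.

\begin{lemma}\label{lem:gap}
We have $\Phi(\theta_0)>1$, where the value $+\infty$ is allowed.
\end{lemma}

\begin{proof}
Start from $o$. Let $\tilde\pr$ be the law under which the stretches are i.i.d., each with density $e^{\theta_0R}y_0^{J-1}$ relative to its original law. By Lemma~\ref{lem:private}, this is a probability law, and $J-1$ has mean zero under it. Since $J$ is not constant, $S_i$ is $\tilde\pr$-a.s.\ unbounded above and below.

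By~\eqref{eq:margin}, the queue therefore becomes idle. There are no recruits while it is idle, so it becomes busy again. Thus $\tilde\pr(C<\infty)=1$.

The time $C$ ends a stretch, and $r-n=-1$ both at time $0$ and at time $C$. So $S=-V$ at time $C$, where $V$ is the number of recruits in the cycle. The likelihood ratio at time $C$ is $e^{\theta_0C}y_0^{-V}$, and we obtain
\[
\Phi(\theta_0)=\tilde\E\,y_0^{V}.
\]
Since $\pr(\xi>\delta)>0$, the first block is a recruit with positive probability. So the right side exceeds $1$.
\end{proof}

When the queue is long, recruits have little effect.

\begin{lemma}\label{lem:long}
Fix $0\le\theta<\theta_0$. There are $N\ge1$, $y>1$ and $K<\infty$ with the following property. From any queue of length $N+k$ with $k\ge1$, the first time $B_N$ at which the length equals $N$ satisfies
\[
\E[e^{\theta B_N};B_N<\infty]\le Ky^{-k}.
\]
\end{lemma}

\begin{proof}
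Suppose that block $i>N$ is a recruit and that $\Gamma_i\le B_N$. Each block brings at most one customer, so the oldest customer was already present at time $\Gamma_{i-N}$. Thus $\xi_i>\delta_{i-N+1}+\dots+\delta_i$. It follows that either $\xi_i>\sqrt N$, or at least half of these $N$ gaps are smaller than $2/\sqrt N$.

Each gap belongs to at most $N$ such windows. So, up to time $B_N$,
\[
V_i\le N+\sum_{j\le i}\eta_j,\qquad\eta_j=\ind\{\xi_j>\sqrt N\}+2\cdot\ind\{\delta_j<2/\sqrt N\}.
\]
The $\eta_j$ are i.i.d.\ and bounded by $3$, and they tend to $0$ in probability as $N\to\infty$.

Choose $u>1$ with $u\theta<\theta_0$, let $u'$ be its conjugate exponent, and put $y=y_0^{1/u}$. On $\{B_N=\Gamma_i\}$ we have $S_i+V_i=k$. H\"older's inequality and~\eqref{eq:geo}, applied at $u\theta$, give
\[
\E[e^{\theta\Gamma_i};B_N=\Gamma_i]\le y^{N-k}\,\E\bigl[e^{\theta\Gamma_i}y^{S_i+\eta_1+\dots+\eta_i}\bigr]\le y^{N-k}(K\varrho^i)^{1/u}\bigl(\E y^{u'\eta_1}\bigr)^{i/u'}.
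\]
For $N$ large, the right side is summable in $i$.
\end{proof}

Apply the lemma with $\theta=0$, and choose $k$ with $Ky^{-k}<1$. From $o$, a run of jumpers reaches length $N+k$ with positive probability. Hence $\pi<1$. In particular, Lemma~\ref{lem:mono}(b) and~\eqref{eq:transform} are available.

\subsection{Existence of the Root}

Define $\theta_*=\sup\{\theta\ge0:\Phi(\theta)<1\}$. By monotone convergence, $\Phi(\theta_*)\le1$. Lemma~\ref{lem:gap} then gives $\theta_*<\theta_0$.

\begin{lemma}\label{lem:beyond}
We have $\Phi(\theta)<\infty$ for some $\theta>\theta_*$.
\end{lemma}

\begin{proof}
For $0<\theta<\theta_*$ and any queue $\bs$, Lemma~\ref{lem:mono}(b) gives
\[
\E_\bs[e^{\theta C};C<\infty]\cdot\E e^{\theta\zeta}=\E e^{\theta Z(\bs)}\le\E e^{\theta\zeta}<\infty.
\]
Letting $\theta\uparrow\theta_*$, we obtain
\begin{equation}\label{eq:unif}
\sup_\bs\E_\bs[e^{\theta_*B};B<\infty]\le1.
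\end{equation}
This bound also holds, trivially, if $\theta_*=0$.

Fix $\theta_1\in(\theta_*,\theta_0)$, and take $N$ from Lemma~\ref{lem:long} at $\theta_1$. Let $\mathcal C$ be the set of queues with lengths in $\{1,\dots,N\}$. Kill the chain when it becomes idle, and let $T\in(0,\infty]$ be the first block time at which it is in $\mathcal C$. For bounded $h$ on $\mathcal C$, put
\[
Q_\theta h(\bs)=\E_\bs[e^{\theta T}h(\text{state at time }T);T<\infty].
\]
By Lemma~\ref{lem:long}, the function $Q_{\theta_1}1$ is bounded on $\mathcal C$.

Each visit to $\mathcal C$ is followed by $N$ adversarial blocks with probability $q^N$. When this happens, $B$ is finite, and the visit is one of the last $N$ visits before $B$. Therefore~\eqref{eq:unif} implies that
\[
h:=\sum_{j\ge0}Q_{\theta_*}^j1\quad\text{satisfies}\quad1\le h\le M:=Nq^{-N}\quad\text{and}\quad Q_{\theta_*}h=h-1.
\]
By convexity in $\theta$, for $\theta\in(\theta_*,\theta_1)$,
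\[
Q_\theta h-Q_{\theta_*}h\le M\,\frac{\theta-\theta_*}{\theta_1-\theta_*}\,\sup_{\mathcal C}Q_{\theta_1}1.
\]
For $\theta$ close to $\theta_*$ this is at most $1/2$. Then $Q_\theta h\le(1-\frac1{2M})h$, and so $\sum_jQ_\theta^j1(o)<\infty$.

The idle period begins one block after the last visit to $\mathcal C$, and its conditional length is stochastically at most $\sigma$. Hence
\[
\Phi(\theta)\le m(\theta)\,\E e^{\theta\sigma}\sum_{j\ge0}Q_\theta^j1(o)<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By Lemma~\ref{lem:beyond}, $\Phi$ is smooth near $\theta_*$, so $\Phi(\theta_*)=1$. Since $\Phi(0)<1$ and $\Phi$ is strictly increasing where finite, this root is positive and unique.

For the Poisson clock, the finite part of $C$ has a density. For the discrete clock it has span one. Indeed, write \textsf{A}, \textsf{J} and \textsf{N} for an adversarial block, a jumper and an honest non-jumper. The sequences \textsf{AJ} and \textsf{AAJNJ} have positive probability, and they give $C=2$ and $C=5$.

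We use the tail estimate for a terminating renewal process~\cite[Vol.~II, XI.6; Vol.~I, XIII]{Feller}. It states that if $\Phi(\theta_*)=1$ and $\Phi'(\theta_*)<\infty$, then, in the non-lattice and span-one cases,
\[
\pr(\zeta>t)\sim\frac{1-\pi}{d\,\Phi'(\theta_*)}\,e^{-\theta_*t},
\]
with $d$ as in the theorem. Lemma~\ref{lem:private} gives $\E e^{\theta_*I}<\infty$. Conditioning on $I$ and using dominated convergence, we get $\pr(\tau^*>t)\sim ce^{-\theta_*t}$. This also gives the lower bound on the supremum.

For the upper bound with the Poisson clock, Theorem~\ref{thm:opt} shows that every strategy satisfies
\[
\pr(\tau>t)\le\theta_*\,\E(\tau-t+1/\theta_*)^+\le\theta_*\,\E(\tau^*-t+1/\theta_*)^+\sim ec\,e^{-\theta_*t}.
\]
For the discrete clock, put $x=1-e^{-\theta_*}$ and $k=\lfloor1/x\rfloor$. In the same way,
\[
\pr(\tau>t)\le\frac1k\,\E(\tau^*-t-1+k)^+\sim\frac{c\,e^{-\theta_*t}}{kx(1-x)^{k-1}}.
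\]
The denominator is increasing in $x$ on $[\frac1{k+1},\frac1k]$, so it is at least $(\frac k{k+1})^k\ge1/e$.
\end{proof}

\subsection{Further Comments}

In~\cite{DGS}, ties go to the oldest block. The private attack does not give the worst-case rate under that rule either, provided that honest miners accept the chains they are shown.

\begin{proposition}
Assume~\eqref{eq:A}. Suppose that each honest miner sees only the honest blocks that its delay guarantees, any adversarial blocks shown to it, and the ancestors of these blocks. Suppose that it extends the oldest of the highest blocks it sees. Then some attack has $\E e^{\theta\tau}=\infty$ for some $\theta<\theta_0$.
\end{proposition}

\begin{proof}
Run the private attack with one change. The first cycle begins when a jumper first puts the adversary's branch one block behind. A cycle ends, and the next begins, at the first time after its fifth block at which a jumper turns a tie into a deficit of one.

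If a cycle opens with \textsf{AAJJN}, the adversary shows its tip to the miner of the fifth block. That miner has not seen the second jumper. The tip has the same height as the first jumper and is older, so the miner extends it. The adversary then continues from the new block.

Every other honest miner extends a jumper or the root, since the oldest honest block at each height is a jumper. So the cycles are i.i.d. Let $\Phi_1$ be their transform, defined like $\Phi$. The proof of Lemma~\ref{lem:gap} gives $\Phi_1(\theta_0)=\tilde\E\,y_0^V>1$, where $V$ is now the indicator of the opening \textsf{AAJJN}.

By monotone convergence, $\Phi_1(\theta)>1$ for some $\theta\in(0,\theta_0)$. The time $\tau$ is at least the end of every completed cycle, so $\E e^{\theta\tau}\ge\Phi_1(\theta)^k$ for all $k$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:delta} and~\ref{thm:stylized}: Explicit Transforms}\label{sec:explicit}

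In this section the clock is Poisson. For $\theta<0$, and when $\sigma<\infty$ a.s., put
\[
z=\E e^{\theta\sigma},\qquad\ell=q(z-1)<0,\qquad\alpha=\theta+\ell.
\]
Adversarial blocks form a Poisson process of rate $q$, independent of the jumpers. So~\eqref{eq:z} becomes $z=\E e^{\alpha R}$. From top age $\infty$, the first jumper comes after an exponential time of rate $p$, and the same conditioning gives
\begin{equation}\label{eq:I}
\E e^{\theta I}=\frac{p\,z^{r_0}}{p-\alpha}.
\end{equation}

\begin{lemma}\label{lem:wait}
Assume~\eqref{eq:A} and let $\theta<0$. Write $\mathcal Kf(s)=\E[e^{\theta R}f(s-R)]$. There is a bounded function $f$ on $\mathbb R$, Lipschitz on $[0,\infty)$, such that $f(s)=e^{-\ell s}$ for $s<0$, $f(0)=\Phi(\theta)$, and
\begin{equation}\label{eq:ode}
f'=(q+p\bar F)(f-\mathcal Kf)\quad\text{a.e.\ on }(0,\infty).
\end{equation}
Moreover,
\begin{equation}\label{eq:first}
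\Phi(\theta)=q\,\E[Re^{\alpha R}]-p\int_0^\infty e^{\ell s}\,\bar F(s)\,(f-\mathcal Kf)(s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
The pairs (time, delay) of honest blocks form a Poisson process. The jumpers are its points in the predictable region where the delay is at most the top age, and that region is determined by the jumpers alone. Given the jumpers, the points outside the region are therefore still Poisson. So the oldest customer, at age $u$, is served at rate $\gamma(u)=q+p\bar F(u)$, whatever the later arrival times are.

For $s\ge0$, consider a customer who arrived at time $T$ and reaches the head of the queue at age $s$. Let $f(s)=\E[e^{\theta(C-T)};C<\infty]\le1$, averaging over all later arrivals. If this customer leaves at age $u$, the next one reaches the head at age $u-R$, with $R$ independent of $u$.

A negative value $s=u-R$ means that the queue empties a time $|s|$ before the next jumper. In that time a Poisson number of adversarial blocks arrives, with mean $q|s|$. Each of them prolongs the cycle beyond that jumper by one copy of $\sigma$. The corresponding value is thus $f(s)=e^{q|s|(z-1)}=e^{-\ell s}$. Hence, for $s\ge0$,
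\[
f(s)=\int_s^\infty\gamma(u)\exp\Bigl(-\int_s^u\gamma\Bigr)\,\mathcal Kf(u)\,du,
\]
which gives~\eqref{eq:ode}.

Let $\hat f=\int_0^\infty e^{\ell s}f(s)\,ds$. Then
\[
\int_0^\infty e^{\ell s}f'(s)\,ds=-\Phi(\theta)-\ell\hat f,\qquad
\int_0^\infty e^{\ell s}\mathcal Kf(s)\,ds=\E[Re^{\alpha R}]+z\hat f.
\]
Multiply~\eqref{eq:ode} by $e^{\ell s}$ and integrate. The terms in $\hat f$ cancel because $\ell=q(z-1)$, and~\eqref{eq:first} remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Here $R$ is $\Delta$ plus an exponential variable of rate $p$. So~\eqref{eq:A} holds, and $\E e^{\alpha R}=z(\alpha)$. Theorem~\ref{thm:tail} gives the root $\theta_*$, the tail, and $\E\tau^*<\infty$. Theorem~\ref{thm:opt} then gives optimality at every $t$.

We have $\Lambda(\theta,y)=z(\alpha')/y$ with $\alpha'=\theta+q(y-1)<p$ wherever $\Lambda$ is finite. So $\Lambda\le1$ exactly when $\theta\le\psi(\alpha')$, and Lemma~\ref{lem:private} gives $\theta_0=\max\psi$. The function $\psi$ is strictly concave, with $\psi(0)=0<\psi'(0)$. For $\theta<0$, the number $\alpha=\theta+\ell$ is negative and solves $\psi(\alpha)=\theta$, so it is the smaller solution.

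On $[0,\Delta)$ we have $\bar F=1$, and $\mathcal Kf(s)=ze^{-\ell s}$ because $R\ge\Delta$. By~\eqref{eq:ode}, the function $w(s)=e^{\ell s}f(s)$ solves $w'=\kappa w-z$ there, with $\kappa=1+\ell=p+qz$. So $w(s)=z/\kappa+De^{\kappa s}$, where $D=\Phi(\theta)-z/\kappa$. Substituting into~\eqref{eq:first} gives
\[
\frac z\kappa+D=qz\Bigl(\Delta+\frac1{p-\alpha}\Bigr)-p\Bigl[\Bigl(\frac z\kappa-z\Bigr)\Delta+D\,\frac{e^{\kappa\Delta}-1}\kappa\Bigr].
\]
Solving for $D$ yields~\eqref{eq:PhiDelta} for $\theta<0$.

The right sides of~\eqref{eq:PhiDelta} and~\eqref{eq:I} are analytic on $(-\infty,\theta_0)$. The transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, when that is finite~\cite[Ch.~II, \S5]{Widder}. So both identities extend to all $\theta<\theta_0$. Now apply~\eqref{eq:transform}.
\end{proof}

\begin{remark}
From $o$, any block before time $\Delta$ empties the queue, and then $R\le C<\infty$. Thus $\Phi(\theta)\ge(1-e^{-\Delta})\,p/(p-\theta)$ for $0\le\theta<p$, which gives $\theta_*\le pe^{-\Delta}$. On the other hand, $\theta_0=\max\psi\to1$ as $q\to0$ with $\Delta$ fixed. So the ratio $\theta_0/\theta_*$ can be arbitrarily large.
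\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:stylized}]
After the first honest block, $r-n$ is a birth--death chain on $\mathbb Z$. It moves down at rate $\mu$. It moves up at rate $q$ from nonnegative states. From negative states it moves up at rate $1-\mu$, because every infinitely delayed honest block is then a recruit.

If $\mu\le1/2$, the chain a.s.\ returns from $-1$ to $0$, so $\tau^*=\infty$.

If $\mu>1/2$, then $z=\beta_q$, and the passage from $-1$ to $0$ has the defective transform $\frac{1-\mu}\mu\beta_{1-\mu}$. Hence $\Phi=\frac{1-\mu}\mu\beta_{1-\mu}\beta_q$. Since $p-\alpha=1-\theta-q\beta_q$, the formula follows from~\eqref{eq:transform} and~\eqref{eq:I}. It has a finite derivative at $\theta=0$, so $\E\tau^*<\infty$ and Theorem~\ref{thm:opt} applies.
\end{proof}

\section{Future Work}

We leave three questions open.
\begin{enumerate}
\item Is the attack optimal at every deadline for every delay distribution? Convexity enters the proof only through the monotonicity of $D_u$ in Lemma~\ref{lem:exchange}. Avoiding it would remove the factor $e$ from Theorem~\ref{thm:tail}.
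\item What is the exact worst-case rate when ties go to the oldest block? Under~\eqref{eq:A}, our results place it in $[\theta_*,\theta_0)$.
\item What is the optimal attack when one success lets the adversary extend several published branches at once, as in proof of stake? Our lower bounds still apply to such an adversary, but the upper bounds use that each success increases $a+b$ by at most one.
\end{enumerate}

\end{document}
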